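# Almost Everywhere Convergence of Minimum Distance Reconstructions for Nearly Symmetric Distortions, with Applications to Power Entropies and Best $L^s$ Approximation

Claude

*Autonomous unpublished manuscript*

*Abstract*—A real periodic function is reconstructed from its Fourier coefficients of order at most $n$ by minimizing a directed distance to a prior estimate. The reconstructions are shown to converge almost everywhere whenever the distance is a projective (Bregman) distortion, defined on the whole real line and symmetric up to a constant factor, and the object and prior have finite entropy. The mean-square case is Carleson's theorem. All power entropies $\int|Q|^r$, $1<r<\infty$, are included, also where the object vanishes. As an application, the best $L^s$ approximations to any $F\in L^s$, $1<s<\infty$, by trigonometric or algebraic polynomials converge to $F$ almost everywhere. Weights satisfying Szegő's condition are allowed.

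## I. Introduction

Suppose that the Fourier coefficients of order at most $n$ of a real periodic function $R$ are known, together with a prior estimate $P$. The minimum distance reconstruction $Q_n$ minimizes $\int f(Q,P)$ among the functions $Q$ having those coefficients. Jones and Byrne [1] showed that this procedure is a projection precisely when

$$f(u,v)=J(u)-J(v)-(u-v)J'(v) \tag{1}$$

with $J$ strictly convex, the form introduced by Bregman [2]. They also showed that the mean square is the only symmetric distortion of this kind. As new methods they proposed the power laws $J'(v)=v^{1/m}$, taken on the whole line for odd $m$, and compared the graphs of several reconstructions with that of the object.

Such a comparison raises the question whether $Q_n(x)$ tends to $R(x)$. For the symmetric distortion, convergence almost everywhere is Carleson's theorem [3]. We prove it for every distortion (1) on the real line that is *nearly symmetric*, meaning $f(u,v)\le\kappa f(v,u)$, when $R$ and $P$ have finite entropy. Neither differentiability of $J'$ nor any smoothness of $R$ or $P$ is required. The case $R=0$ with a general prior gives almost everywhere convergence of best $L^s$ approximations, $1<s<\infty$.

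The linear theorem has been extended to $L^s$ [4] and to $L\log L$ [5]. For entropy reconstructions, convergence in norm, and uniform convergence for smooth objects, are treated in [6], [7]. Best $L^s$ approximations with respect to increasing $\sigma$-algebras converge almost everywhere [8]. The closest work concerns the nonlinear Fourier transform, which corresponds to Burg's entropy. It includes a Cantor group model [9], Poltoratski's theorem for Dirac systems [10], the criteria of Bessonov and Denisov [11], and Denisov's counterexample to convergence of phases [12]. That theory rests on a linear recursion, which is not available here. We know of no earlier theorem of the present kind for a nonquadratic power entropy, or for best polynomial approximation with $s\ne2$.

A nonquadratic power entropy has no nondegenerate quadratic approximation at zero, so one cannot simply perturb the linear theorem. We use the triangle equality of [1], localized by the Poisson kernel, to count the places and frequencies at which a reconstruction can be unstable. We then trap each reconstruction inside a closed curve of others, drawn from a small family. The organization by levels and exceptional sets is Carleson's, and the language of tiles comes from [13], [14]. Poisson localization of entropy appears in [11]. Part of our count is modeled on Szegő's bound for reflection coefficients.

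Section II states the theorem, Sections III and IV prove it, and Section V gives applications.

## II. Nearly Symmetric Distortions, Prior Information, and Local Reconstructions

Functions have period $2\pi$, and integrals and arc lengths refer to $dx/2\pi$. Let $V_n$ be the real trigonometric polynomials of degree at most $n$. For a distortion $\int f(Q,P)w$, put $j(x,u)=w(x)f_u(u,P(x))$. Only $j$ will matter, and we usually suppress $x$.

*Condition 1:* $j(x,u)$ is measurable in $x$, is an increasing homeomorphism of the real line in $u$, and vanishes at $u=P(x)$.

Let $\psi$ be its inverse in $u$, and set

$$b(u,v)=\int_v^u\big(j(t)-j(v)\big)\,dt,\qquad \Delta(u,v)=(u-v)\big(j(u)-j(v)\big)=b(u,v)+b(v,u).$$

*Condition 2:* There is a constant $\kappa$ with $b(u,v)\le\kappa\, b(v,u)$ for all $x,u,v$.

*Condition 3:* $R$ is integrable, and so is

$$W=1+b(R,P)+\psi(1)-\psi(-1)+\log^+\big(j(P+1)-j(P-1)\big).$$

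*Theorem 1:* Under Conditions 1–3, there is a unique $Q_n$ minimizing $\int b(Q,P)$ among the integrable $Q$ with $Q-R\perp V_n$, and $Q_n(x)\to R(x)$ for almost every $x$.

Constants implied by $\lesssim$ and $\approx$, and constants $C$, depend only on $\kappa$.

### A. Consequences of Near Symmetry

Let $K=1+\kappa$. Each of the convex functions $\Psi(t)=b(v+t,v)$ and $\Psi(t)=b(v,\psi(j(v)+t))$ satisfies $t\Psi'\le K\Psi$. Hence

$$\Psi(ct)\le c^K\Psi(t),\qquad c\ge1. \tag{2}$$

Apply (2) with $c=2$ from either endpoint of an interval. Since $\Delta$ increases with the interval, we obtain

$$\Delta(u,u')\lesssim\Delta(u,v)+\Delta(v,u'),\qquad \Psi(-t)\lesssim\Psi(t). \tag{3}$$

A small power of a quasi-metric is comparable to a metric [15, Prop. 14.5]. So for each $x$ there is a metric $d\approx\Delta^\alpha$, with $\alpha>0$ depending only on $\kappa$. Monotonicity and (3) give

$$|u-u'|\,|j(v)-j(v')|\le\max\{\Delta(t,t'):t,t'\in\{u,u',v,v'\}\}, \tag{4}$$

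$$|u-P|\le W+\Delta(u,P),\qquad |j(u)|\le e^W+\Delta(u,P),\qquad \Delta(u,P)\lesssim W+b(R,u). \tag{5}$$

With $h(Q)=b(R,P)-b(Q,P)$, direct expansion gives the pointwise form of the triangle equality:

$$b(R,Q')-h(Q)=b(Q,Q')+(Q-R)j(Q'). \tag{6}$$

The function $t\mapsto b(R,\psi(t))$ is strictly convex and coercive, with derivative $\psi(t)-R$. It and its derivative are integrable for each $t$, by (2), (3), and (5). Thus $\int b(R,\psi(p))$ has a unique minimizer $p_n\in V_n$, and $Q_n=\psi(p_n)$ satisfies $Q_n-R\perp V_n$. Every data-consistent $Q$ has $\int b(Q,P)=\int b(Q,Q_n)+\int b(Q_n,P)$. This proves the first assertion of Theorem 1.

### B. Poisson Averages

Write $E_z$ for the Poisson integral at a point $z=x+iy$ of the upper half-plane. Its kernel is proportional to $|e^{it}-e^{iz}|^{-2}$. The kernels at $x+iy$ and $x+iy'$, $y\le y'$, differ by a factor of at most $y'/y$. Put $H(z)=E_zW$ and $\Delta_z(Q,Q')=E_z\Delta(Q,Q')$. The standard facts about harmonic functions used below are in [16].

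*Lemma 1:* a) Let $g\perp V_{n-1}$ be real and integrable, and let $q\in V_m$. Put

$$g_+(z)=\sum_{\nu\ge n}\hat g(\nu)e^{i\nu z},\qquad A=e^{-inz}g_+,\qquad B=e^{imz}q.$$

Then $\log|A(z)B(z)|\le E_z\log|qg_+|$. If $s=n-m\ge0$, then $E_z[gq]=2\operatorname{Re}(e^{isz}A(z)B(z))$. If $sy\ge1$, then

$$|A(z)B(z)|\le2E_z|gq|,\qquad |E_z[gq]|\le4e^{-sy}E_z|gq|,\qquad E_z|qg_+|^{1/2}\lesssim(E_z|gq|)^{1/2}.$$

b) If $T$ is a trigonometric polynomial of degree at most $1/y$, then $\log(1+|T(\zeta)|)\lesssim E_z\log(1+|T|)$ for $|\zeta-x|\le2y$.

*Proof:* a) For $s\ge0$, the function $qg_+$ has no negative frequencies and $gq=2\operatorname{Re}(qg_+)$; this is Bedrosian's observation [17]. It gives the formula for $E_z[gq]$, and also

$$E_z[e^{-ist}gq]=A(z)B(z)+\overline{e^{2isz}A(z)B(z)}.$$

The first two displayed bounds follow. Kolmogorov's theorem says that an analytic $F$ with $\operatorname{Re}F(z)=E_z\varphi$ satisfies $E_z|F-i\operatorname{Im}F(z)|^{1/2}\lesssim(E_z|\varphi|)^{1/2}$. This gives the third bound. It also places $A$ in the Hardy class $H^{1/2}$, where Jensen's inequality holds.

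b) For $|\operatorname{Im}\zeta|\le3y$ we have $\log|T(\zeta)|\le3+E_\zeta\log|T|$, with $E_\zeta=E_{\bar\zeta}$ below the axis. By convexity, $\log(1+|T(\zeta)|)\lesssim E_\zeta\log(1+|T|)$. The left side is subharmonic. Average over a disk of radius $y$; the averaged kernel is at most a constant times the kernel at $z$. (Compare [18].) Q.E.D.

### C. Local Reconstructions

For $n\ge1$, leave the last datum free and define

$$\mathcal S_n=\{Q=\psi(p):p\in V_n,\ Q-R\perp V_{n-1}\}.$$

For $Q\in\mathcal S_n$ put

$$A_Q=e^{-inz}(Q-R)_+,\qquad B_Q=e^{inz}p,\qquad G_Q=2A_QB_Q,\qquad U_Q=\operatorname{Re}G_Q.$$

By Lemma 1, $U_Q(z)=E_z[(Q-R)p]$, and for $Q,Q'\in\mathcal S_n$,

$$\Delta_z(Q,Q')=2\operatorname{Re}\big[(A_Q-A_{Q'})(B_Q-B_{Q'})\big](z). \tag{7}$$

Fix $z$. Let $\phi(\beta)$ be the minimum of $E_zb(R,\psi(p))$ over $p\in V_n$ with $e^{inz}p(z)=\beta$. The members of $V_n$ vanishing at $z$ form the space $|e^{it}-e^{iz}|^2V_{n-1}$, so the Euler equations say exactly that $\psi(p)\in\mathcal S_n$. Thus $\beta=B_Q(z)$ parametrizes $\mathcal S_n$ by the complex plane. The polynomial $p$ depends continuously on $\beta$, and $\phi$ is strictly convex and coercive.

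Let $Q^+_{z,n}$ correspond to the minimum of $\phi$; it has $A(z)=0$. Let $Q^-_{z,n}$ correspond to $\beta=0$. The values $\mathcal E^\pm(z,n)=E_zb(R,Q^\pm_{z,n})$ are nonincreasing in $n$, and $\mathcal E^+\le\mathcal E^-\le H$. For $m\le n$ define the *mass*

$$\mu(z;m,n)=\mathcal E^-(z,m)-\mathcal E^+(z,n),\qquad \mu(z,n)=\mu(z;n,n).$$

From (6), for $j(Q')\in V_n$ and $Q\in\mathcal S_n$,

$$E_zb(R,Q')=\mathcal E^++E_zb(Q^+,Q'),\qquad E_zh(Q)=\mathcal E^--E_zb(Q,Q^-). \tag{8}$$

Subtracting with $Q'=Q$ gives

$$U_Q(z)+\mu(z,n)=E_zb(Q^+,Q)+E_zb(Q,Q^-)\ge0. \tag{9}$$

By (8), all the $Q^\pm_{z,m'}$ with $m\le m'\le n$ lie within $C\mu(z;m,n)$ of one another in $\Delta_z$. Hence, if $Q$ and $Q'$ belong to families $\mathcal S$ with indices in $[m,n]$,

$$U_{Q'}(z)\lesssim U_Q^+(z)+\mu(z;m,n)+\Delta_z(Q,Q'), \tag{10}$$

where $U^+=\max(U,0)$.

Finally, $Q_n\in\mathcal S_n$, and the numbers $u_n=\max_x|U_{Q_n}(x+i)|$ satisfy

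$$\sum_nu_n\lesssim\int W. \tag{11}$$

To see this, put $Q_m=P$ and $p_m=0$ for $m<0$. The function $(Q_n-R)p_n$ has mean zero, and its coefficients of order $\pm s$ equal those of $(Q_n-Q_{n+s})(p_n-p_{n-s})$. By (3), (4), and the triangle equality, they are $\lesssim\int b(R,Q_{n-s})-\int b(R,Q_{n+s})$. Multiply by $e^{-s}$ and sum over $n$ and $s$.

## III. Regular Frequencies and a Count of the Exceptions

Let $k$ be a large integer, $\lambda=2^{-k}$, and $L=k^2$. Let $z$ have height $y\in\{1,\frac12,\frac14,\dots\}$, let $n>3L/y$, and put $n_1=n-2L/y$, $n_2=n+2L/y$.

For $\nu=1,2$ let $\bar Q_\nu=Q^+_{z,n_\nu}$. Let $\hat Q_\nu\in\mathcal S_{n_\nu}$ be determined by $E_zb(\bar Q_\nu,\hat Q_\nu)=\lambda$ and $B_{\hat Q_\nu}(z)-B_{\bar Q_\nu}(z)>0$. Put

$$g_\nu=\hat Q_\nu-\bar Q_\nu,\quad q_\nu=j(\hat Q_\nu)-j(\bar Q_\nu),\quad A_\nu=A_{\hat Q_\nu}(z)-A_{\bar Q_\nu}(z),\quad B_\nu=B_{\hat Q_\nu}(z)-B_{\bar Q_\nu}(z).$$

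Write $\mu=\mu(z;n_1,n_2)$. The five *test functions* $\bar Q_1,\hat Q_1,\bar Q_2,\hat Q_2,Q^-_{z,n_1}$ lie within $C(\lambda+\mu)$ of one another in $\Delta_z$. By (7), (4), and Lemma 1,

$$|A_1B_2|\,|A_2B_1|\ge\lambda^2/4,\qquad |A_2B_1|\lesssim\lambda+\mu. \tag{12}$$

We say that $(z,n)$ *passes at level $k$* if $n>3L/y$ and

$$H(z)\le4^k,\qquad \mu\le\lambda,\qquad |A_1B_2|\le M\lambda.$$

The constant $M=M(\kappa)$ is fixed in Appendix I. Throughout, $k$ exceeds a threshold depending only on $\kappa$.

*Definition:* Let $\zeta=x+i\eta$. The pair $(\zeta,n)$ is *$\sigma$-regular* if $n>1+1/\eta$ and the following hold.

1) $\mu(\zeta;m,m')\le C_0\sigma$ whenever $m\le m'$ are within $1/\eta$ of $n$.

2) $|G_Q(\zeta)|\le C_0\sigma$ whenever $Q\in\mathcal S_n$ and $U_Q(\zeta)\le\sigma$.

3) Suppose that $\psi(p)\in\mathcal S_n$ and $\psi(p')\in\mathcal S_m$ both have $U(\zeta)\le\sigma$, and that $|m-n|\le1/\eta$. If $0<\eta''\le\eta'\le\eta$ and $p=p'$ at $x+i\eta''$, then $\Delta_{x+i\eta'}(\psi(p),\psi(p'))\le C_0\sigma\eta'/\eta$.

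The next statement is proved in Appendix II.

*Proposition 1:* There is $C_0=C_0(\kappa)$ with the following property. If $(z,n)$ passes at level $k$, then $(\zeta,n)$ is $\sigma$-regular for $2^{-k-1}\le\sigma\le2^{-k}$, $|\operatorname{Re}(\zeta-z)|\le2\pi y$, and $y/4\le\operatorname{Im}\zeta\le4y$.

Suppose that $(\zeta,n)$ is $\sigma$-regular for every $\sigma\in[\sigma_1,\sigma_2]$. By (9), $U_Q(\zeta)\ge-C_0\sigma_1$ for all $Q\in\mathcal S_n$. Property 2 then gives, at $\zeta$, for $c\ge0$ and $C_1=C_0+3$,

$$|G_Q+c|\le C_1(U_Q+c)\quad\text{if } U_Q\le\sigma_2\text{ and }U_Q+c\ge C_0\sigma_1. \tag{13}$$

Thus $G_Q+c$ lies in a sector narrower than a half-plane. This yields a tail estimate with exponent greater than one, which is the gain on which the proof depends.

Write $\arccos(1/C_1)=\pi/2-3\delta$. Fix $\rho\in(1,2]$ with $\rho(\pi/2-3\delta)\le\pi/2-2\delta$, and put $\Lambda=10/\delta$. Define

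$$\Gamma(x;y,y_0)=\{t+i\eta:\ y/2\le\eta\le2y_0,\ |t-x|\le\Lambda\eta\},$$
$$\Gamma^*(x;y,y_0)=\{t+i\eta:\ y/4\le\eta\le4y_0,\ |t-x|\le2\Lambda\eta\}.$$

*Lemma 2:* Let $F$ be analytic in the upper half-plane and let $z_0=x_0+iy_0$. Call $z=x+iy$ *accessible* if $|x-x_0|\le2\pi y_0$, $y\le y_0$, and $0<|F|\le C_1\operatorname{Re}F$ on $\Gamma(x;y,y_0)$. For either sign:

a) $|F(z)/F(z_0)|^{\pm1}\lesssim(y_0/y)^{1/\rho}$ at accessible points;

b) the real parts of the accessible points with $|F(z)/F(z_0)|^{\pm1}\ge\tau$ form a set of outer measure $\lesssim\tau^{-\rho}y_0$.

*Proof:* Take finitely many accessible $z_\nu=x_\nu+iy_\nu$ for which the intervals $|t-x_\nu|\le2y_\nu/\delta$ are disjoint. Apply Cauchy's theorem to $F^{\pm\rho}$ on the region above the graph of $\min_\nu(y_\nu+\delta|t-x_\nu|)$ and below height $3y_0/2$.

On the graph, $|\arg(F^{\pm\rho}dz)|\le\pi/2-\delta$. For $|t-x_\nu|\le y_\nu$ the minimum is attained at $\nu$, and Harnack's inequality gives $|F|\approx|F(z_\nu)|$ there. It also gives $|F|\approx|F(z_0)|$ on the top. Taking real parts,

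$$\sum_\nu y_\nu|F(z_\nu)|^{\pm\rho}\lesssim y_0|F(z_0)|^{\pm\rho}.$$

A single point gives a), and Vitali's covering lemma gives b). Q.E.D.

For a dyadic arc $I$, let $z_I$ be the point of height $|I|$ over its center. A *tile* is a pair $(I,n)$ with $n\ge1$. It *fails* at level $k$ if $(x+i|I|,n)$ passes for no $x\in I$. It is *$k$-bad* in either of two cases:

- some tile $(I',n)$ with $|I'|=|I|$ and $\operatorname{dist}(I,I')\le8\Lambda|I|$ fails at level $k$;
- $I$ is the whole circle and $u_n>2^{-k}$.

The following count is proved in Appendix I.

*Fundamental Lemma:* For each large $k$ there is a family $\mathcal T_k$ of tiles with $\sum_{\mathcal T_k}|I|\lesssim2^k\int W$ and the following property. For every $k$-bad $(I,n)$ with $H(z_I)\le2^k$, some $(I',\xi)\in\mathcal T_k$ has $I'\supset I$ and $|n-\xi|\le10k^2/|I|$.

## IV. Barriers and the Proof of Convergence

Put $\epsilon=(\rho-1)/10$. Fix $N\ge2K$ such that $2^{N-1}$ exceeds the Harnack constant comparing $i$ with the points $i\eta$, $\frac12\le\eta\le2$, in the rectangle $|t|<1$, $\frac14<\eta<4$.

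### A. Barriers

Fix a large $k$ and a tile $(I,\xi)\in\mathcal T_k$, and let $\lambda_k=k^{7N}2^{-k}$. Call a dyadic $J\subset I$ *clean* if no tile $(J',\xi)$ with $J\subset J'\subset I$ is $k'$-bad for any $k'$ with $\lambda_k/k^2\le2^{-k'}\le2k^2\lambda_k$.

If $J$ is clean and $x\in J$, Proposition 1 makes $(\zeta,\xi)$ $\sigma$-regular on $\Gamma^*(x;|J|,|I|)$ for $\lambda_k/k^2\le\sigma\le k^2\lambda_k$. In particular, Harnack's inequality applies there to $U_Q+C_0\lambda_k/k^2$ for each $Q\in\mathcal S_\xi$.

*Lemma 3:* For each clean $J$ there are a closed curve $Q^t=\psi(p^t)$ in $\mathcal S_\xi$, $0\le t\le1$, and a function $\Phi\ge0$ with these properties. The curve $B_{Q^t}(z_J)$ winds once around zero, $U_{Q^t}(z_J)\approx\lambda_k$, and

$$\Delta(Q^t,Q^{t'})\lesssim|t-t'|^{1-\epsilon}\Phi\ \text{ pointwise},\qquad E_{z_J}\Phi\lesssim\lambda_k. \tag{14}$$

We call this curve the *barrier* of $J$.

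*Proof:* Work at $z_J$, and let $\beta^+$ minimize $\phi$. Choose $\beta_1,\beta_2$ in $\{\phi\le\mathcal E^++\lambda_k\}-\beta^+$ spanning the largest area. The parallelogram $\beta^++[-1,1]\beta_1+[-1,1]\beta_2$ then contains this sublevel set. It contains zero in its interior, since $\mu(z_J,\xi)<\lambda_k$.

On its boundary $\phi-\mathcal E^+\ge\lambda_k$. Using the corresponding linear combinations of polynomials as competitors in (8), we get $\phi-\mathcal E^+\lesssim\lambda_k$ from (2) and (3). Take this boundary as the curve. Equation (9) gives $U\approx\lambda_k$.

On a side $\beta_0+s\beta'$, $0\le s\le1$, put $a(s)=2\operatorname{Re}(\beta'A(z_J))$. By (7), the value of $\Delta_{z_J}$ between two of its points is $(s-s')(a(s)-a(s'))$. So $a$ increases, by $O(\lambda_k)$ in all. Parametrize each side proportionally to $s+a(s)/\lambda_k$. Then $\Delta_{z_J}(Q^t,Q^{t'})\lesssim\lambda_k|t-t'|^2$. Set

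$$\Phi=\sum_{\nu\ge0}2^{\nu(1-\epsilon)}\sum_{0\le m<2^\nu}\Delta\big(Q^{m2^{-\nu}},Q^{(m+1)2^{-\nu}}\big).$$

Then $E_{z_J}\Phi\lesssim\lambda_k$. Summing dyadic increments in the metric $d$, as in Kolmogorov's continuity criterion, gives the pointwise bound. Q.E.D.

A barrier deforms as one approaches the axis, so we replace it when necessary. The *successors* of a clean $J$ are the maximal clean $J'\subsetneq J$ at which the barrier of $J$ violates

$$\lambda_k/k\le U_{Q^t}(z_{J'})\le k\lambda_k\quad\text{for all }t. \tag{15}$$

The *starting arcs* of $(I,\xi)$ are $I$, if it is clean, its successors, their successors, and so on.

*Lemma 4:* The starting arcs have total length at most $2|I|$.

*Proof:* It suffices to show that the successors of $J$ have total length at most $|J|/2$. Those with $E_{z_{J'}}\Phi>k^\epsilon\lambda_k$ have total length $\lesssim k^{-\epsilon}|J|$, by the weak type inequality for the Poisson maximal function.

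Take about $k^{(1+\rho)/2}$ equally spaced values of $t$. At each remaining successor, (14) places every member of the barrier within $C\lambda_k/k$ of one of these, in $\Delta_{z_{J'}}$. By (10), one of these members therefore has $U(z_{J'})\lesssim\lambda_k/k$ or $U(z_{J'})\gtrsim k\lambda_k$.

For $x\in J'$, maximality of $J'$ and Harnack's inequality give $U\lesssim k\lambda_k$ on $\Gamma(x;|J'|,|J|)$. By (13), $x+i|J'|$ is accessible from $z_J$ for $F=G+2C_0\lambda_k/k^2$. Lemma 2b) bounds the total length of these successors by $Ck^{(1+\rho)/2}k^{-\rho}|J|$. Both bounds are small for large $k$. Q.E.D.

For each starting arc $J$ choose a *net* of $\lceil2^{\epsilon k}\rceil$ equally spaced members of its barrier. Call $x\in J$ *$k$-exceptional* in either of two cases:

- $\Phi(x)>2^{\epsilon k/2}$;
- for some $Q$ in the net, some point $x+iy$ is accessible from $z_J$ for $G_Q+\lambda_k$ and has $U_Q(x+iy)\ge2^{-\epsilon k}$.

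By Lemmas 2–4 and the Fundamental Lemma, the $k$-exceptional points from all of $\mathcal T_k$ have outer measure at most a constant times

$$2^k\Big(\lambda_k2^{-\epsilon k/2}+2^{\epsilon k}(\lambda_k2^{\epsilon k})^\rho\Big)\int W.$$

This is summable in $k$. Hence almost every $x$ is $k$-exceptional for only finitely many $k$.

### B. Proof of Theorem 1

*Step 1: Choice of the point.* Put $\theta=j(R)$ and $X_c=\{\min_\pm b(R,\psi(\theta\pm1))\ge c\}$. Almost every $x$ has the following properties, and we fix such an $x$.

- For some large $k_0$, $H(z_I)\le2^{k_0}$ for all $I\ni x$, and $x$ is not $k$-exceptional for any $k\ge k_0$.
- For each $k$, only finitely many tiles of $\mathcal T_k$ have $x$ in their arc.
- $E_{x+iy}\varphi\to\varphi(x)$ as $y\to0$ when $\varphi$ is $b(R,\psi(t))$, $\log(1+|\theta-t|)$, or $W(1-1_{X_c})$, with $t$ and $c>0$ rational.

For $0<y\le1$ define

$$S_n(y)=\sup\ 2^{-k}\max\big(1,\ y|n-\xi|,\ y/|I|\big)^{-N}, \tag{16}$$

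taken over $k\ge k_0$ and $k$-bad tiles $(I,\xi)$ with $x\in I$. For $c\ge1$ and $y|m-n|\le1$,

$$S_n(y)\le S_n(y/c)\le c^NS_n(y),\qquad S_m(y)\le2^NS_n(y),\qquad S_n(y)\ge2^{-k_0}\max(1,ny)^{-N}. \tag{17}$$

The last bound holds because frequency $1$ always fails. By Proposition 1,

$$(\zeta,n)\text{ is }\sigma\text{-regular on }\Gamma^*(x;y,1)\quad\text{for }2^{N+1}S_n(y)\le\sigma\le2^{-k_0}. \tag{18}$$

Let $Q\in\mathcal S_n$ and suppose $2^{N+1}S_n(y/c)\le2^{-k_0}$. Apply Harnack's inequality to $U_Q+CS_n(\eta)$, one doubling of the height $\eta$ at a time. The choice of $N$ gives

$$U_Q^+(x+iy/c)\lesssim c^N\big(U_Q^+(x+iy)+S_n(y)\big),\qquad U_Q^+(x+iy)\lesssim c^N\big(U_Q^+(x+iy/c)+S_n(y/c)\big). \tag{19}$$

*Step 2: States.* Let $l$ be large in terms of $\kappa$ and $k_0$, and put $\sigma_*=2^{-\epsilon l}$. A *state* is a triple $(Q,n,y)$ with $Q\in\mathcal S_n$, $y\le1$, and

$$U_Q(x+iy)\le C_2S_n(y),\qquad S_n(y)\le\sigma_*.$$

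The constant $C_2\ge2$ is fixed in Step 4. To each state attach a term of (16) that is at least $S_n(y)/2$, and call its $k$ the *level* of the state.

By the Fundamental Lemma and Step 1, there is $\xi_*$ such that every term of (16) with $k\le l$ has $\xi\le\xi_*+10l^2/|I|$. For those terms and $n\ge2\xi_*$,

$$ny\lesssim l^2\max\big(1,y|n-\xi|,y/|I|\big). \tag{20}$$

Thus $S_n(1)\le\sigma_*$ for large $n$. Also $u_n\le2S_n(1)$ for large $n$, by (11) and the definition of bad tiles. So $(Q_n,n,1)$ is a state.

Steps 3 and 4 replace a state of level $k>l$ by one of smaller level, with nearly the same value at $x$.

*Step 3: Enclosure.* Let $(Q,n,y)$ have level $k>l$. Divide $y$ by the maximum in its attached term. By (17) and (19), the new $y$ satisfies $S_n(y)+U_Q^+(x+iy)\lesssim2^{-k}$. The Fundamental Lemma supplies $(I,\xi)\in\mathcal T_k$ with $x\in I$, $y\le|I|$, and $y|n-\xi|\le11k^2$. From (17),

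$$|\xi/n-1|\lesssim k^22^{-(k-k_0)/N}. \tag{21}$$

Put $\zeta=x+iy/k^3$ and $z'=x+iy'$, where $y'$ is the power of two in $(y/2k^4,y/k^4]$. Then

$$S_n(y')+S_\xi(y')+U_Q^+(z')\lesssim k^{4N}2^{-k}. \tag{22}$$

Hence the dyadic arc of length $y'$ containing $x$ is clean. Let $J$ be the smallest starting arc containing it, with barrier $Q^t$. We claim that $Q(x)=Q^t(x)$ for some $t$.

By (15) and Harnack's inequality, $\lambda_k/k\lesssim U_{Q^t}\lesssim k\lambda_k$ on the path from $z_J$ across to $x+i|J|$ and down to $z'$. So $B_{Q^t}$ does not vanish on this path, and the loop $p^t(z')$ winds once around zero.

For $0\le s\le1$, let $Q_{(s)}=\psi(p_{(s)})\in\mathcal S_n$ have $B(z')=sB_Q(z')$. Convexity of $\phi$, (9), and (22) give $U_{Q_{(s)}}(z')\lesssim k^{4N}2^{-k}$. By (19), $U_{Q_{(s)}}(\zeta)\lesssim k^{5N}2^{-k}$.

Suppose that $p_{(s)}=p^t$ at some $x+iy''$ with $0<y''\le y'$. Put $\sigma=U_{Q^t}(z')\gtrsim\lambda_k/k$. By (19) and Harnack's inequality, $U_{Q^t}\le2^{-k_0}$ on $\Gamma(x;y',y/k^3)$. So (13) and Lemma 2a) apply to $G_{Q^t}+\lambda_k/k^2$, and give $U_{Q^t}(\zeta)\lesssim k^{1/\rho}\sigma$.

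By (18), $(\zeta,n)$ is $Ck^{1/\rho}\sigma$-regular. Property 3 gives $\Delta_{z'}(Q_{(s)},Q^t)\lesssim k^{1/\rho-1}\sigma$. Now (10) and property 1 at $z'$ yield

$$\sigma\lesssim k^{4N}2^{-k}+k^{1/\rho-1}\sigma,$$

which is false for large $k$.

The winding number of $p^t-p_{(s)}$ is therefore unchanged as $s$ goes from $0$ to $1$ at $z'$, and then as the height decreases. So $p_{(1)}(x+iy'')$ lies in the convex hull of the loop $p^t(x+iy'')$. Letting $y''\to0$ places $p_{(1)}(x)$ in the range of the real continuous function $t\mapsto p^t(x)$. This proves the claim.

Since $x$ is not $k$-exceptional, (14) provides $Q'$ in the net of $J$ with

$$\Delta(Q(x),Q'(x))\lesssim2^{-\epsilon k/3}. \tag{23}$$

*Step 4: A state of smaller level.* Write $U=U_{Q'}$. At height $\eta=|J|$ over $x$, (22) and Lemma 3 give

$$C_2S_\xi(\eta)<U(x+i\eta)+\lambda_k,\qquad U(x+i\eta)<2^{-\epsilon k}. \tag{24}$$

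By (17), these cannot both hold for all small $\eta$. Let $y_1$ be the largest height below $|J|$ at which one becomes an equality.

For $y_1\le\eta\le|J|$, put $\sigma_1=2^{N+1}S_\xi(\eta)$. By (18), $U+\lambda_k+C_0\sigma_1$ is positive on $\Gamma^*(x;\eta,\eta)$. If $C_2$ is large in terms of $\kappa$, Harnack's inequality and (24) give $U+\lambda_k\ge C_0\sigma_1$ on $\Gamma(x;\eta,\eta)$. They also give $U\le2^{-k_0}$ there. By (13), $x+iy_1$ is accessible from $z_J$ for $G_{Q'}+\lambda_k$.

As $x$ is not exceptional, it is the first inequality in (24) that becomes an equality. Thus $(Q',\xi,y_1)$ is a state. Since $U(x+iy_1)\gtrsim-S_\xi(y_1)$, we have $S_\xi(y_1)\gtrsim\lambda_k$. The level of the new state is therefore less than $k$.

*Step 5: States of level at most $l$.* Let $(Q,n,y)$ be such a state, with $Q=\psi(p)$ and $n\ge2\xi_*$. Divide $y$ by $(\sigma_*/S_n(y))^{1/N}$, and put $z=x+iy$ for the new $y$. By (17)–(20),

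$$U_Q(z)+\mu(z,n)\lesssim\sigma_*,\qquad 1\le ny\lesssim l^2\sigma_*^{-1/N}.$$

Below, $o(1)$ refers to $n\to\infty$ with $l$ fixed, uniformly over such states. Since $y\to0$, rational constants used as competitors show that $\mathcal E^+(z,n)=o(1)$. By (8) and (9), $E_zb(R,Q)\le C\sigma_*+o(1)$.

Choose a rational $c>0$ with $x\in X_c$. On $X_c$, convexity and (2) give

$$|p-\theta|\le\big(b(R,Q)/c\big)^{1/K}+b(R,Q)/c.$$

Elsewhere (5) gives $\log(1+|p-\theta|)\lesssim W+b(R,Q)$. Together with Step 1, these imply

$$E_z\log(1+|p-\theta(x)|)\le C_x\sigma_*^{1/K}+o(1),$$

with $C_x$ independent of $l$. Apply Lemma 1b) at height $1/n$ and use $N\ge2K$:

$$\log(1+|p(x)-\theta(x)|)\le C_x'\,l^2\sigma_*^{1/(2K)}+o(1). \tag{25}$$

*Step 6: Conclusion.* Start from $(Q_n,n,1)$ and repeat Steps 3 and 4 until the level is at most $l$. The levels strictly decrease. By (21), the final frequency is at least $n/2$. By (23), the value at $x$ has moved by at most $C2^{-\alpha\epsilon l/3}$ in the metric $d$. The final state satisfies (25).

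Let $n\to\infty$ and then $l\to\infty$. We obtain $d(Q_n(x),R(x))\to0$, and hence $Q_n(x)\to R(x)$. Q.E.D.

## V. Examples, with Applications to Best Approximation

*Example 1:* Let $f$ have the form (1), with $J'$ an increasing homeomorphism of the line and $f(u,v)\le\kappa f(v,u)$. Take $w=1$. Suppose that $R$ and $P$ have finite entropy, meaning that $f(R,0)$ and $f(P,0)$ are integrable.

Here $j(x,u)=J'(u)-J'(P(x))$ and $b=f$. Both $|u|$ and $|J'(u)|$ are bounded by a multiple of $1+\Delta(u,0)$. For $u=P\pm1$ and $u=\psi(\pm1)$, (2) and (3) bound $\Delta(u,0)$ by a multiple of $1+\Delta(P,0)$. Condition 3 follows, so $Q_n\to R$ almost everywhere.

*Example 2:* Let $J(u)=|u|^r/r$ with $1<r<\infty$. The ratio $f(u,v)/f(v,u)$ is homogeneous of degree zero and continuous off the diagonal. It tends to $1$ at nonzero diagonal points, so it is bounded. Hence $Q_n\to R$ almost everywhere for all real $R,P\in L^r$. The case $r=2$, $P=0$ is Carleson's theorem. The cases $r=1+1/m$, $m$ odd, are the methods of [1, Sec. V].

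*Theorem 2:* Let $1<s<\infty$, let $w>0$ and $\log w$ be integrable, and let $F$ be real with $\int|F|^sw<\infty$. If $p_n\in V_n$ minimizes $\int|F-p|^sw$, then $p_n\to F$ almost everywhere. The same holds for algebraic polynomials on $[-1,1]$, for any integrable weight $\omega$ with $\int_{-1}^1(1-t^2)^{-1/2}\log\omega(t)\,dt>-\infty$.

*Proof:* Let $1/r+1/s=1$. Take $R=0$, $\psi(t)=w|t-F|^{s-2}(t-F)$, and $P=\psi(0)$. Then $b$ is $w^{1-r}$ times the distortion of Example 2, so Conditions 1 and 2 hold. Also $b(R,\psi(t))=w|t-F|^s/s$, so $Q_n=\psi(p_n)$.

For Condition 3, note that $\psi(1)-\psi(-1)\le2w(1+|F|)^{s-1}$. The difference $j(P+1)-j(P-1)$ is at most a multiple of $|F|+w^{1-r}$, and $s\log^+|F|\le w|F|^s+|\log w|$. Theorem 1 now gives $Q_n\to0$, that is, $p_n\to F$, almost everywhere.

On the interval, substitute $t=\cos x$ and $w=\omega(\cos x)|\sin x|$. The best trigonometric approximation is even, by uniqueness, and so is a polynomial in $t$. Q.E.D.

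The spaces $V_n$ grow in both directions of frequency. Theorem 2 therefore does not conflict with the divergent one-sided expansions in [12].

## VI. Summary

Carleson's theorem describes reconstruction under the one symmetric projective distortion. We have shown that symmetry up to a constant factor is enough, for distortions on the whole line and objects and priors of finite entropy. This settles almost everywhere convergence for the power entropies with $1<r<\infty$, and for best $L^s$ polynomial approximation with $1<s<\infty$ and Szegő weights.

The proof concerns functions of one variable and imposes no positivity constraint on the reconstruction. It does not cover the Kullback and Itakura–Saito distortions, which are not nearly symmetric, or the endpoints $s=1,\infty$.

## Appendix I
## Proof of the Fundamental Lemma

Here $\lambda=2^{-k}$ and $L=k^2$. In parts a)–c), constants do not depend on $M$.

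a) Consider the failing tiles $(I,n)$ with $n>3L/|I|$ and $H\le4^k$ on $I+i|I|$. Go through them in order of decreasing length. Select $(I,n)$ unless an already selected $(I',\xi)$ has $I'\supset I$ and $|n-\xi|\le10L/|I|$. We bound $\sum|I|$ over an arbitrary finite family $\mathcal F$ of selected tiles.

Let $y_\nu=2^{-\nu}$. Take $X_0$ uniform on the circle, and obtain $X_{\nu+1}$ by adding to $X_\nu$ an independent Cauchy variable of scale $y_\nu-y_{\nu+1}$. Put $Z_\nu=X_\nu+iy_\nu$ and $X=\lim X_\nu$. Given the walk up to time $\nu$, the expectation of $\varphi(X)$ is $E_{Z_\nu}\varphi$.

At time $\nu$, examine in turn the tiles $(I,n)\in\mathcal F$ with $|I|=y_\nu$ and $X_\nu\in I$. *Pick* $n$ if its distance from every earlier pick exceeds $5L/y_\nu$. Let $\mathcal N$ be the total number of picks.

For a tile of length $y_\nu$, the event $\{X_\nu\in I,\ X\in I\}$ has probability $\gtrsim|I|$. On that event its frequency is within $5L/|I|$ of a pick. Two tiles for which the event occurs have nested arcs, so by the selection rule they cannot share a pick. Hence $\sum_{\mathcal F}|I|\lesssim\mathbb E\mathcal N$.

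b) A pick $a$, made at the point $z_a$, carries a window $[n_1,n_2]$, its mass $\mu_a$, and five test functions. Write $Q_a^-=Q^-_{z_a,n_1}$ and $Q_a^+=\bar Q_2$. Let $v_a$ be $W$ plus the sum of $\Delta(Q,P)$ over the five test functions. Then $E_{z_a}v_a\lesssim4^k$.

The windows are disjoint. A *link* $(a,a')$ is a pair of currently consecutive windows, with $a$ below $a'$; let $s$ be the gap between them. A new pick creates at most two links and destroys at most one. Each of these has $sy\ge L$ at the current height $y$.

By (6), at the point $X$,

$$\sum_a\big[h(Q_a^-)-b(R,Q_a^+)\big]+\sum_{\text{final links}}b(Q_{a'}^-,Q_a^+)\le W-\sum_{\text{final links}}(Q_{a'}^--R)\,j(Q_a^+). \tag{A1}$$

By (8), the $a$th bracket has conditional expectation $\mu_a$ when $a$ is picked.

Write the last sum as the terms created minus the terms destroyed. By (4) and Lemma 1, the conditional expectation of each at that moment is at most that of $Ce^{-sy}(v_a+v_{a'})(X)$ in absolute value.

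Fix $a$ and one side of its window. For the successive links created on that side, $sy$ decreases by at least $L$ each time and remains at least $L$. A destroyed link has a larger $sy$ than its replacement. So the factors $e^{-sy}$ attached to $v_a$ sum to $O(e^{-L})$. The last sum in (A1) therefore has expectation $O(e^{-L}4^k\mathbb E\mathcal N)$, and for large $k$,

$$\mathbb E\Big[\sum_a\mu_a+\sum_{\text{final links}}b(Q_{a'}^-,Q_a^+)(X)\Big]\le\int W+\lambda^2\mathbb E\mathcal N. \tag{A2}$$

c) For the pick $a$ put $\ell_a=\log(|A_1B_2|/\lambda)$, $g^a=g_1$, and $q^a=q_2$. By Lemma 1,

$$\mathbb E\sum_a\ell_a\le\mathbb E\sum_a\log\big(|q^ag^a_+|(X)/\lambda\big).$$

Regroup the sum on the right. It consists of one term $\log(|q^ag^{a'}_+|/\lambda)$ for each final link, together with $\log|g_+|$ for the lowest window, $\log|q|$ for the highest, and $\log(1/\lambda)$.

By (5), the last three terms total at most

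$$C\Big(k+W+2^{-k}\sum_a|g_+^a|^{1/2}+4^{-k}\sum_av_a\Big)$$

at $X$. By Lemma 1 with $q=1$, the expectation of this is $\lesssim k+\int W+\mathbb E\mathcal N$.

For a link with gap $s$, consider the last time $\nu$ with $sy_\nu\ge L$. No later window fits into the gap, so by the end of time $\nu$ it is known whether the link is final. If it is, Jensen's inequality and Lemma 1 give

$$E_{Z_\nu}\log\big(|q^ag_+^{a'}|/\lambda\big)\le C+E_{Z_\nu}|q^ag^{a'}|/\lambda.$$

The links thus contribute at most $C\mathbb E\mathcal N+\lambda^{-1}\mathbb E\sum_{\text{final}}|q^ag^{a'}|(X)$.

Let $D_a$ be the pointwise maximum of $\Delta$ between two test functions of $a$. Then $E_{z_a}D_a\lesssim\lambda+\mu_a$, and by (3) and (4),

$$|q^ag^{a'}|\lesssim D_a+D_{a'}+b(Q_{a'}^-,Q_a^+).$$

Using (A2), we conclude that

$$\mathbb E\sum_a\ell_a\le C_3\Big(2^k\int W+\mathbb E\mathcal N\Big), \tag{A3}$$

with $C_3$ depending only on $\kappa$.

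d) Fix $M$ by $\log M=C_3+2$. Each pick fails the test, so $\ell_a>\log M$ unless $\mu_a>\lambda$. In every case (12) gives $\ell_a\ge-C-\mu_a/\lambda$. Hence $\ell_a\ge\log M-C\mu_a/\lambda$. With (A2) and (A3), this gives $\mathbb E\mathcal N\lesssim2^k\int W$ for large $k$.

Let $\mathcal T_k$ consist of the following tiles:

- all $(I',\xi)$ with $|I'|=|I|$ and $\operatorname{dist}(I,I')\le8\Lambda|I|$ for some selected $(I,\xi)$;
- the whole circle with frequency $1$;
- the whole circle with each frequency $n$ for which $u_n>2^{-k}$.

By a) and (11), their total length is $\lesssim2^k\int W$. If $H(z_I)\le2^k$, Harnack's inequality gives $H\le4^k$ at height $|I|$ over all the neighboring arcs in the definition of a bad tile. The covering property now follows from the selection rule, with frequency $1$ covering $n\le3L/|I|$. Q.E.D.

## Appendix II
## Proof of Proposition 1

Use the notation of the test at $(z,n)$, and put $m_1=n-L/y$, $m_2=n+L/y$. The kernels at $z$ and $\zeta$ are comparable.

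a) Apply (6) with $(Q,Q')$ equal to $(Q^-_{\zeta,m_1},\bar Q_1)$, $(\bar Q_2,\bar Q_1)$, and $(\bar Q_2,Q^+_{\zeta,m_2})$. In each case the gap in frequency is at least $L/y$. By Lemma 1 and (4), $|E_\zeta[(Q-R)j(Q')]|\lesssim e^{-L/4}4^k$, which is at most $\lambda$ for large $k$. Therefore

$$\mathcal E^-(\zeta,m_1)\le E_\zeta b(R,\bar Q_1)+\lambda\le E_\zeta h(\bar Q_2)+C\lambda\le\mathcal E^+(\zeta,m_2)-E_\zeta b(\bar Q_2,Q^+_{\zeta,m_2})+C\lambda.$$

So $\mu(\zeta;m_1,m_2)\lesssim\lambda$, which gives property 1. Also $\Delta_\zeta(\bar Q_2,Q^+_{\zeta,m_2})\lesssim\lambda$.

Let $\mathcal B$ be the set of $Q\in\mathcal S_m$, $m_1\le m\le m_2$, with $U_Q(\zeta)\le\lambda$. By (9), every member of $\mathcal B$ is within $C\lambda$ of the test functions in $\Delta_z$.

b) Let $g$ be the difference of two members of $\mathcal B$, and $q$ the difference of the polynomials of two members, possibly another pair. Almost everywhere,

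$$|qg_+|=\frac{|q\,(g_2)_+|\ |q_1g_+|}{|q_1(g_2)_+|}.$$

By Lemma 1 and (4), each of the three factors $\varphi$ on the right has $E_z\varphi^{1/2}\lesssim\lambda^{1/2}$. For the denominator, (12) and the test give

$$E_z\log|q_1(g_2)_+|\ge\log|A_2B_1|\ge\log(\lambda/4M).$$

Hence $E_z\big|\log(|q_1(g_2)_+|/\lambda)\big|\lesssim1$, and so

$$E_\zeta\log(1+|qg_+|/\lambda)\lesssim1. \tag{A4}$$

For $Q\in\mathcal S_n\cap\mathcal B$, take $g=Q-Q^+_{\zeta,n}$ and $q=j(Q)-j(Q^-_{\zeta,n})$. Their functions $A$ and $B$ agree with $A_Q$ and $B_Q$ at $\zeta$. Lemma 1 and (A4) give $|G_Q(\zeta)|\lesssim\lambda$, which is property 2.

c) In the setting of property 3, take $g=\psi(p)-\psi(p')$ and $q=p-p'$. The function $2qg_+$ has no frequencies below $-|m-n|$, and its real part on the axis is $gq=\Delta(\psi(p),\psi(p'))$. We can therefore write

$$2qg_+=F+T.$$

Here $F$ is analytic, $\operatorname{Re}F$ is the Poisson integral of $gq$, and $F(\zeta)$ is real. The function $T$ is a trigonometric polynomial of degree at most $|m-n|\le1/\eta$, purely imaginary on the axis.

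Kolmogorov's theorem gives $E_\zeta|F|^{1/2}\lesssim\lambda^{1/2}$. With (A4), this gives $E_\zeta\log(1+|T|/\lambda)\lesssim1$. By Lemma 1b), $|T|\lesssim\lambda$ within distance $2\eta$ of $x$. Cauchy's estimate then gives $|\operatorname{Re}T(x+i\eta'')|\lesssim\lambda\eta''/\eta$.

Since $q(x+i\eta'')=0$,

$$E_{x+i\eta'}[gq]\le\frac{\eta'}{\eta''}E_{x+i\eta''}[gq]=-\frac{\eta'}{\eta''}\operatorname{Re}T(x+i\eta'')\lesssim\lambda\frac{\eta'}{\eta}.$$

This is property 3. Q.E.D.
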